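# Limits of TrimCaching: A Tight Doubly Exponential Bound for Symmetric Edge Networks under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server that caches several AI models needs to store their shared parameter blocks only once. For a library of $I$ models with $s$ shared blocks, the TrimCaching algorithm of Qu et al. enumerates $2^s$ block combinations and guarantees a $(1-\epsilon)/2$ fraction of the optimal cache hit ratio. Known methods raise this to $1-1/e-\epsilon$ in time $2^s$ times a polynomial. In this paper, we determine the cost of any further improvement in *symmetric* networks, where all servers have the same capacity and can serve the same requests. Assuming the Satisfiability Hypothesis (SH), we prove that the ratio $1-1/e+\epsilon$ cannot be achieved in time $2^{2^{(1-\gamma)s}}$ times a polynomial for any $\epsilon,\gamma>0$, even with one user. We then give a $(1-\epsilon)$-approximation for symmetric networks in time $2^{2^{(1+o(1))s}}$ times a polynomial. Under SH, these networks therefore have a sharp threshold at $s=\log_2\log_2 I$. Below it there is a polynomial-time approximation scheme, and just above it the best polynomial-time ratio is $1-1/e$.

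## I. Introduction

Fast AI model downloading requires caching models near their users. Models derived from common pre-trained networks share parameters, so a server can hold more models than their individual sizes suggest. Qu et al. [1] formulated the resulting placement problem. For libraries with a small number $s$ of shared blocks, their TrimCaching Spec algorithm fills the servers one at a time and tries all $2^s$ combinations of shared blocks on each. They prove a $(1-\epsilon)/2$ guarantee.

How far can this guarantee be improved? The ratio $1-1/e-\epsilon$ follows from work on separable assignment [2]. With arbitrary connections between users and servers, $1-1/e$ is a barrier even for conventional caching. That barrier comes from the topology and says nothing about parameter sharing.

In this paper, we remove the topology by making the servers interchangeable. Without sharing, the problem is then multiple knapsack, which has an approximation scheme [3]. With sharing, the servers must jointly choose a *collection* of block combinations, and there are $2^{2^s}$ collections. We show that, under SH, beating $1-1/e$ costs essentially as much as searching through all of them. Our contributions are as follows.

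1. We prove that, under SH, no algorithm achieves the ratio $1-1/e+\epsilon$ in time $2^{2^{(1-\gamma)s}}$ times a polynomial. This holds with one user, identical servers and two block sizes.
2. To obtain the exact exponent, we construct hard coverage instances on a grid of nearly linear size, in which each element is confined to a $\delta$ fraction of the coordinates. Neither the hardness gap nor the number of sets per element depends on $\delta$.
3. We give a matching approximation scheme for symmetric networks, with arbitrary block sizes and arbitrarily many specific blocks.
4. We deduce that, in symmetric networks under SH, polynomial-time approximability drops from $1$ to $1-1/e$ at $s=(1\pm o(1))\log\log I$.

Section II discusses related work. Sections III and IV describe the framework and the problem. Section V develops the lower bound, Section VI gives the matching algorithm, and Section VII concludes. Logarithms are binary.

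## II. Related Work

Content placement on servers with overlapping coverage has been studied as FemtoCaching [4] and as distributed caching [2]. Fleischer et al. [2] turn an approximation scheme for one server into a $(1-1/e-\epsilon)$-approximation for many, and they show conditionally that this is optimal for arbitrary topologies. Shared storage also arises in virtual machine colocation [5]. With one server, parameter-sharing caching contains Densest $k$-Subhypergraph [6] and inherits the hardness of Densest $k$-Subgraph [7]. Such results cannot give a doubly exponential bound, because one server can be handled in time $2^s$ times a polynomial.

Feige's hard coverage instances [8] and their relatives have been embedded in low-dimensional geometric problems [9], [10]. Doubly exponential conditional bounds for exact problems, such as edge clique cover [11], come from encoding a formula of size $n$ with a parameter $O(\log n)$. Our task is to achieve the parameter $(1+\gamma)\log n$ together with the optimal approximation gap. We know of no earlier doubly exponential bound for parameter-sharing caching.

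Our proof uses several ideas from probabilistically checkable proofs (PCPs). Routing constraints through a fixed network appears in [12], [13], and Bafna, Minzer and Vyas [14] connected it to fault tolerance. Our alphabet reduction follows the composition of Moshkovitz and Raz [15] and Dinur and Harsha [16], with an analysis in the style of Feige and Kilian [17]. We prove it directly because we must track locality. The coverage gadget is Feige's [8], and our tag blocks form a superimposed code [18]. The new ingredients are a routing whose soundness is independent of its locality, and a storage encoding that turns locality into a nearly optimal number of blocks.

## III. Parameter-sharing Model Caching Framework

### A. Network Scenario

We use the model of [1]. There are $M$ servers, $K$ users and $I$ models. User $k$ requests model $i$ with probability $p_{k,i}$. The indicator $\mathbb I_1(m,k,i)$ equals 1 if server $m$ can meet the latency requirement of this request.

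**Definition 1.** A network is *symmetric* if all servers have the same capacity $Q$ and $\mathbb I_1(m,k,i)$ does not depend on $m$.

This idealizes a cluster of identical servers with a fast backhaul. Our lower bound needs only one user whose deadlines every server can meet.

### B. Model Library and Storage Constraints

Model $i$ is a set $\mathcal J_i$ of parameter blocks, each with a given size. A block is *shared* if it belongs to at least two models, and *specific* otherwise. Let $\mathcal J^{\rm sh}$ be the set of shared blocks, and let $s=|\mathcal J^{\rm sh}|$. A group of models *fits* on a server if the union of their blocks has total size at most $Q$.

## IV. Cache Hit Ratio Maximization Problem

### A. Problem Formulation

Let $x_{m,i}=1$ if server $m$ caches model $i$. Problem $\mathcal P1.1$ of [1] chooses a fitting group for each server so as to maximize

$$U(\mathbf X)=\frac{\sum_{k,i}p_{k,i}\left[1-\prod_m\left(1-x_{m,i}\mathbb I_1(m,k,i)\right)\right]}{\sum_{k,i}p_{k,i}}.$$

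We write $U^*$ for the optimum and $L$ for the input length. In a symmetric network, model $i$ contributes a fixed profit $u_i$ if it is cached anywhere. The classical greedy analysis then gives the following baseline.

**Proposition 1.** In symmetric networks, TrimCaching Spec, implemented with a standard knapsack approximation scheme, achieves the ratio $1-1/e-\epsilon$ in time $2^s\,\mathrm{poly}(L,1/\epsilon)$.

*Proof.* Once its shared blocks are fixed, a server faces a knapsack problem. Suppose profit $U$ has been collected so far. Some group of an optimal placement has uncollected profit at least $(U^*-U)/M$, and it fits on the next server. Each server therefore multiplies $U^*-U$ by at most $1-(1-\epsilon)/M$. The final ratio is at least $1-e^{-(1-\epsilon)}\ge 1-1/e-\epsilon$. ∎

### B. Complexity Assumption

**Assumption 1 (SH [19]).** For every $\gamma>0$, no deterministic algorithm decides 3SAT formulas of size $n$ in time $2^{O(n^{1-\gamma})}$.

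This form of SH is given in [20, Lemma 2.1]. It is equivalent to the Almost-ETH of [7], and it is consistent with the recent algorithms refuting the Exponential Time Hypothesis [20].

A *label cover* instance is a bipartite graph $(V_1,V_2,E)$ with an alphabet and, for each edge, a constraint on the labels of its endpoints. Its value is the largest fraction of edges that one labeling satisfies. We start from the following theorem of [15], stated in biregular form in [21, Theorem 10].

**Fact 1.** For every constant $\nu>0$, there is a polynomial-time reduction from 3SAT formulas of size $n$ to biregular label cover instances with $|E|\le n^{1+o(1)}$ and a constant alphabet. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\nu$.

## V. The Lower Bound: Doubly Exponential Time beyond $1-1/e$

We will represent sets by server contents and elements by models. Naming about $n$ sets already takes about $\log n$ blocks. Giving them well-separated names would prevent a server from mixing two sets, but would cost a large multiple of $\log n$. We instead arrange that sets with a common element have nearby names, so that only nearby names need to be separated.

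### A. Routing Constraints into Small Boxes

Let $q$ be a power of two and $G=\mathbb F_2^{\log q}$. Elements of the grid $G^d$ are *points*. A *box* is obtained by leaving $t$ coordinates free and fixing the others. The set of free coordinates is its *direction*.

**Definition 2.** A *box game* consists of a width $w$ and, for each box $b$, a circuit that declares which maps $b\to\{0,1\}^w$ are *admissible*. A strategy gives each point a label in $\{0,1\}^w$, and gives each box an admissible map or nothing. The *value* is the largest probability, for a uniform point $x$ and a uniform box $b\ni x$, that $b$ has a map and this map gives $x$ its label. The *local size* $Z\ge2$ is an upper bound on $q^t$, $w$, $\binom dt$ and the circuit sizes.

**Proposition 2.** Let $0<\eta<1$, and let $1/\delta\ge2$ be an integer. There are constants $\nu>0$, $d$ and $t=\delta d$ with the following property. Every biregular label cover instance over a fixed alphabet, with maximum degree $\Delta$, can be transformed in polynomial time into a box game with

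$$q^{d-t}\le|E|,\qquad \log Z\le c_0(\delta\log|E|+\log\Delta)+O(\log\log|E|),$$

where $c_0$ is an absolute constant. Value 1 gives value 1, and value at most $\nu$ gives value less than $\eta$.

*Proof.* See Appendix A. ∎

The proof routes polylogarithmically many shifted copies of the instance through each large slice of the grid. In a suitable slice, any set of points of constant density carries a constant fraction of the routes of some copy.

### B. From Box Games to Local Coverage

A *coverage instance* has elements with weights summing to 1, a family of sets, and a budget $M$. Its value is the largest weight covered by at most $M$ sets.

**Definition 3.** A coverage instance is *$(f,Z)$-local* if:

- each set is located at a point, with at most $Z^f$ sets per point;
- each element belongs to at most $f$ sets;
- each element is attached to a box that contains the locations of all sets containing the element.

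**Proposition 3.** For every $\epsilon>0$ there are $\eta>0$ and an integer $f$, depending only on $\epsilon$, with the following property. Every box game of local size $Z$ can be transformed in time $\mathrm{poly}(q^dZ)$ into an $(f,Z)$-local coverage instance on the same grid. Value 1 gives value 1, and value less than $\eta$ gives value at most $1-1/e+\epsilon$.

*Proof.* See Appendix B. ∎

### C. From Local Coverage to a Model Library

Let $h$ be the least positive even integer with $\binom h{h/2}\ge q$, and let $H$ be the binary entropy function.

**Proposition 4.** Fix $f$, $d$ and $t=\delta d$ with $4f\delta\le1$. An $(f,Z)$-local coverage instance can be transformed, in time polynomial in its size and $q^dZ$, into a symmetric instance of $\mathcal P1.1$ with the same value. The instance has one user, at most two block sizes, and

$$s\le dh+16^{f^2}\left(H(2f\delta)\,dh+f\log Z+1\right).\tag{1}$$

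*Proof.* See Appendix C. ∎

### D. Analysis of the Reduction

Since $f$ does not depend on $\delta$, choosing $\delta$ last makes the second term of (1) small compared with the first, provided the label cover instance has small degree.

**Theorem 1.** Assume SH, and let $\epsilon,\gamma>0$. No deterministic algorithm running in time

$$2^{2^{(1-\gamma)s}}\,L^{O(1)}$$

distinguishes $U^*=1$ from $U^*\le1-1/e+\epsilon$. This holds even for symmetric networks with one user and at most two block sizes. In particular, no such algorithm achieves a constant ratio greater than $1-1/e$.

*Proof.* See Appendix D. ∎

*Remark 1.* The reduction is unconditional, takes polynomial time, and always gives $s=O_\epsilon(\log n)$. After padding with unrequested models, it shows that the same gap problem is NP-hard for $s=O_\epsilon(\log I)$.

## VI. The Upper Bound: A Matching Approximation Scheme

Algorithm 1 combines standard packing tools. With few servers, we can enumerate their shared blocks jointly. With many servers, we can afford to waste a constant number of them on each of the $2^s$ combinations. The constant $C_\epsilon$ and the details of each step are given in Appendix E.

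**Algorithm 1: Approximation scheme for symmetric networks**

1. If $M<C_\epsilon2^s/\epsilon$:
   - Enumerate the shared blocks of every server and the placement of the high-profit models.
   - Complete each choice by rounding a linear program (LP), and return the best result.
2. Otherwise:
   - Solve the configuration LP approximately.
   - Assign models to combinations of shared blocks by a bipartite matching.
   - Run bin packing for each combination, and keep the $M$ most profitable bins.

**Theorem 2.** For every fixed $\epsilon>0$, $\mathcal P1.1$ in symmetric networks has a $(1-\epsilon)$-approximation algorithm with running time $2^{O_\epsilon((s+1)2^s)}L^{O(1)}$.

*Proof.* See Appendix E. ∎

**Corollary 1.** Consider symmetric networks, and fix $\gamma>0$.

1. Instances with $s\le(1-\gamma)\log\log I$ admit a polynomial-time approximation scheme.
2. Under SH, instances with $s\le(1+\gamma)\log\log I$ admit no polynomial-time algorithm with a constant ratio greater than $1-1/e$.
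3. Instances with $s=O(\log I)$ admit every constant ratio below $1-1/e$ in polynomial time.

*Proof.* Part 1 follows from Theorem 2, since $(s+1)2^s=o(\log I)$. Part 3 is Proposition 1. For part 2, add unrequested models with private blocks until $I\ge2^{2^{s/(1+\gamma)}}$. A polynomial-time algorithm then takes time $2^{O(2^{s/(1+\gamma)})}L^{O(1)}$ in terms of the original instance, which contradicts Theorem 1. ∎

## VII. Conclusions

We determined the cost of improving TrimCaching in symmetric networks. Every ratio below $1-1/e$ is available with a singly exponential dependence on the number of shared blocks. Under SH, every constant ratio strictly between $1-1/e$ and 1 has the same doubly exponential dependence, $2^{2^{(1\pm o(1))s}}$. In these networks, the successive greedy method of [1] thus has the optimal ratio for nearly all running times between the two.

These are asymptotic worst-case results with large constants. The hard libraries use general sharing patterns, so we make no claim of hardness for nested libraries such as those produced by bottom-layer freezing.

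## Appendix A: Proof of Proposition 2

Symbols introduced in an appendix are local to it. We use two standard facts.

**Fact 2 ([22]).** Every permutation of $G^p$ can be written, in polynomial time, as a composition of $2p-1$ permutations. The $j$-th changes only coordinate $i_j$, where $(i_1,\dots,i_{2p-1})=(1,\dots,p,\dots,1)$.

**Fact 3 ([23]).** In time $\mathrm{poly}(r/\lambda)$ one can construct a multiset $\mathcal A\subseteq\mathbb F_2^r$ of size $O((r/\lambda)^2)$ on which every nontrivial character has average at most $\lambda$ in absolute value. By Fourier expansion, all $\varphi,\psi:\mathbb F_2^r\to[0,1]$ then satisfy

$$\mathbb E_{a\in\mathcal A}\,\mathbb E_z\,\varphi(z)\psi(z+a)\ge\mathbb E\varphi\cdot\mathbb E\psi-\lambda.\tag{2}$$

*Parameters.* Choose $t$ with $(1-\delta)^t<\eta/2$. Put $d=t/\delta$, $p=d-t$ and $\rho=2p-1$. Define

$$\mu=\tfrac\eta2\,2^{-2^d},\qquad\theta_0=\mu/4,\qquad\theta_j=\theta_{j-1}^2/2,\qquad\nu=\theta_\rho/2.$$

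Let $q$ be the largest power of two with $N:=q^p\le\min(|V_1|,|V_2|)$. Take $\mathcal A\subseteq G$ from Fact 3 with $\lambda=\theta_\rho$.

*Routes.* Spread $V_1$ as evenly as possible over $G^p$, and do the same with $V_2$. Regard each edge as a packet traveling from the location of its $V_1$ endpoint to that of its $V_2$ endpoint. Let $D=\lfloor2|E|/N\rfloor$, so that $DN\ge|E|$ and $D\le2^{p+1}\Delta$. By biregularity, each location is the source of between $D/4$ and $D$ packets and the destination of at most $D$.

By König's theorem, the packets split into $D$ matchings. Extend each matching to a permutation and apply Fact 2. This gives each packet $e$ a route $z_0(e),\dots,z_\rho(e)$, with at most $D$ packets at any location at any time.

A *slice* is a subset of $G^d$ with $p$ free coordinates and the others fixed, and we identify it with $G^p$. A *copy* $\pi$ consists of a slice and shifts $a_1,\dots,a_\rho\in\mathcal A$. In this copy, the position of packet $e$ at time $j$ is the point

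$$z_j(e)+\hat a_1+\dots+\hat a_j$$

of the slice, where $\hat a_l$ equals $a_l$ in coordinate $i_l$ and zero elsewhere.

*The game.* The label of a point $x$ has one register $(\pi,j,e)$ whenever packet $e$ is at $x$ at time $j$ in copy $\pi$. A register holds a pair of alphabet symbols. A map on a box is admissible if the registers inside the box satisfy the following conditions.

- (a) Register $(\pi,j,e)$ holds a pair satisfying edge $e$.
- (b) Registers $(\pi,j-1,e)$ and $(\pi,j,e)$ are equal.
- (c) Registers $(\pi,0,e)$ and $(\pi,0,e')$ have the same first symbol if $e,e'$ share their $V_1$ endpoint. Registers $(\pi,\rho,e)$ and $(\pi,\rho,e')$ have the same second symbol if $e,e'$ share their $V_2$ endpoint.

The two registers compared in (c) always lie at the same point. Each point has at most $2^d|\mathcal A|^\rho(\rho+1)D$ registers, so $w=O(\Delta\log^{2\rho}|E|)$. Moreover, $q^t\le|E|^{2\delta}$, and the circuits have size polynomial in $q^tw$ with an absolute exponent. This gives the bound on $Z$. A satisfying labeling, used in every copy, gives value 1.

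*Soundness.* Suppose a strategy succeeds with probability at least $\eta$. Call a direction *good at $x$* if the box through $x$ in that direction has a map that gives $x$ its label. For at least an $\eta/2$ fraction of the points, at least an $\eta/2$ fraction of the directions are good. There are at most $2^{2^d}$ families of directions. Hence a set $X$ of such points, of density at least $\mu$, has one common family of good directions.

If this family uses $r$ coordinates in total, then

$$(r/d)^t\ge\binom rt\Big/\binom dt\ge\eta/2,$$

so $r>p$. Choose $p$ of these coordinates, and a slice with these free coordinates in which $X$ has density at least $\mu$.

Call a packet *alive at time $j$* if its positions at times $0,\dots,j$ lie in $X$. We choose the shifts one at a time so that at least $\theta_jDN$ packets are alive at time $j$. This holds for $j=0$, since every point of the slice is the source of at least $D/4$ packets.

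Suppose $a_1,\dots,a_{j-1}$ have been chosen. For a line $\Lambda$ of the slice along coordinate $i_j$, let $\beta_\Lambda Dq$ be the number of packets alive on $\Lambda$ at time $j-1$. They occupy points of $X$, at most $D$ per point, so $X$ has density at least $\beta_\Lambda$ on $\Lambda$.

Let $D\varphi(z)$ count those packets that would move to $z\in\Lambda$ if $a_j$ were zero. Then $0\le\varphi\le1$, and $\varphi$ has mean $\beta_\Lambda$. By (2), a random $a_j\in\mathcal A$ leaves at least $Dq(\beta_\Lambda^2-\lambda)$ of these packets alive in expectation. Summing over lines and using convexity, some $a_j$ leaves at least

$$DN(\theta_{j-1}^2-\lambda)\ge\theta_jDN$$

packets alive. This completes the induction and determines a copy $\pi$.

Consider a packet alive at time $\rho$. Two consecutive positions lie in $X$ and differ in at most one coordinate, which belongs to a direction that is good at both. One admissible map therefore gives both points their labels. By (a) and (b), the packet carries a single satisfying pair along its whole route. By (c), the pairs of all surviving packets agree at common endpoints. They define a labeling that satisfies at least $\theta_\rho DN>\nu|E|$ edges. ∎

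## Appendix B: Proof of Proposition 3

We use PCPs of proximity.

**Fact 4 ([24]).** For every $\gamma>0$ and $\Sigma=\{0,1\}^\beta$, there are a constant $c$ and a polynomial-time algorithm with the following property. Given a circuit with $\Sigma$-valued input variables, the algorithm outputs a list of tests whose length is a power of two. Each test reads $c$ input or auxiliary variables over $\Sigma$. Every accepted input extends to an assignment passing all tests. If an assignment passes at least half of the tests, its input part differs from some accepted input in at most a $\gamma$ fraction of the variables.

The version over $\Sigma$ follows from the binary version with proximity $\gamma/\beta$.

Assume $\epsilon<1$. Choose integers $\kappa$ and $\ell_0$ with $(1-1/\kappa)^\kappa\ge1/e-\epsilon/3$ and $\kappa/\ell_0\le\epsilon/3$. Put

$$\xi=\frac{\epsilon}{3\kappa^2\ell_0^2},\qquad\theta=\frac\xi{10},\qquad B=\left\lceil\frac8{\xi^2}\right\rceil,\qquad\eta=\frac{\theta^2\xi^2}{16}.$$

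Take an $\mathbb F_2$-linear code $\mathrm{Enc}:\{0,1\}^w\to\Sigma^{w'}$ in which distinct codewords agree in at most an $\eta$ fraction of the positions. For example, use inner products with all $\beta$-tuples from the multiset of Fact 3 with $\lambda=1/2$, where $(3/4)^\beta\le\eta$. Then $\Sigma$ depends only on $\epsilon$, and $w'=\mathrm{poly}(w)$.

Each box $b$ has its own input variables $(x,p)$, for $x\in b$ and $p\in[w']$. A map $y$ on $b$ is encoded as $\bar y(x,p)=\mathrm{Enc}(y(x))_p$. Apply Fact 4, with $\gamma=\theta^2$, to a polynomial-size circuit accepting the encodings of admissible maps.

### 1) Decoding inside one box

Fix a box. Let $\mu$ be the average of two distributions on its variables: a uniform input variable, and a uniform variable of a uniform test.

A *view* around an input variable $z$ consists of $z$ and the following random objects, for constants $r_0,u,T,W$ chosen below:

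- a uniform $r\in\{0,\dots,r_0-1\}$ and a tuple $R$ of $r$ draws from $\mu$;
- $u$ uniform tests;
- a table of draws from $\mu$, with $T-r-u-1$ rows and $W$ columns.

All draws are independent. An *answer* is an assignment to the variables of the view that passes its $u$ tests. A *sample* of the view is the set $A$ consisting of the entries of $R$, the variable $z$, a uniform variable $v_l$ from the $l$-th test for each $l$, and a uniform entry from each row.

**Lemma 1.** The constants can be chosen, depending only on $\theta$ and $c$, so that the following holds. Let $F$ give an assignment $F(A)$ to every set $A$ of variables. There are lists $\mathcal L(R)$, depending only on $F$ and $R$, of at most $1/\theta$ admissible maps such that

$$\Pr\left[F(A)=\alpha|_A\ \text{ and }\ \alpha(z)\ne\bar y(z)\text{ for all }y\in\mathcal L(R)\right]\le5\theta.$$

Here $z$ is a uniform input variable, and $\alpha$ is any answer chosen, possibly at random, after the view is drawn and before the sample is drawn. The event is false if no answer is given.

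*Proof.* In the *ideal* experiment, $z,v_1,\dots,v_u$ are replaced by independent draws from $\mu$. Their real joint distribution has density at most $2^{u+1}$ relative to the ideal one. In the ideal experiment, $A=\{\omega_1,\dots,\omega_T\}$ for independent draws from $\mu$. The first $r$ draws form $R$, and the next $u+1$ are $z,v_1,\dots,v_u$.

For $j\ge r$, let $P_{r,j}\in\mathbb R^{\Sigma^r}$ be the ideal conditional distribution of the string $F(A)|_R$ given $\omega_1,\dots,\omega_j$. Norms are Euclidean. For $r<r_0$ and $r<j\le r+u+1$, we have

$$\mathbb E\|P_{r,j}-P_{r,r}\|^2\le\zeta^2,\qquad\text{where }\ \zeta^{-2}=\left\lfloor\frac{T-r_0}{u+1}\right\rfloor.\tag{3}$$

To see this, fix $R$ and center the indicator vector of $F(A)|_R$. Its conditional expectations on $\zeta^{-2}$ disjoint groups of $j-r$ further draws are projections onto mutually orthogonal subspaces. They have equal norms because $A$ is unordered. Bessel's inequality gives (3).

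Call $a\in\Sigma^r$ *heavy* if $P_{r,r}(a)\ge\theta$. There are at most $1/\theta$ heavy strings for each $R$. Let $g_{R,a}(\omega)$ be a symbol $\sigma$ maximizing $P_{r+1,r+1}(a,\sigma)$ when $\omega_{r+1}=\omega$. This is an assignment to the support of $\mu$. If $a$ is heavy and $g_{R,a}$ passes at least half of all tests, Fact 4 gives an admissible map $y_{R,a}$ whose encoding is $\theta^2$-close to the input part of $g_{R,a}$. These maps form $\mathcal L(R)$.

The event in the lemma implies at least one of the following four events.

*(i) $F(A)|_R=\alpha|_R$, and this string is not heavy.* Let $P'$ be the distribution of $F(A)|_R$ given $R,z,v_1,\dots,v_u$ and the table. The choices within rows are independent of $\alpha$, so (i) has probability at most $\theta+\mathbb E\|P'-P_{r,r}\|$.

Averaging $P'$ over the table gives $P_{r,r+u+1}$. Two independent selections from the table use different cells in every row, except with probability at most $T/W$, and in that case they are independent draws. Hence, in the ideal experiment,

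$$\mathbb E\|P'-P_{r,r+u+1}\|^2=\mathbb E\|P'\|^2-\mathbb E\|P_{r,r+u+1}\|^2\le T/W.$$

Taking $W\ge T/\zeta^2$ and using (3), the real probability of (i) is at most $\theta+2^{u+2}\zeta$.

*(ii) The string $a=F(A)|_R$ is heavy, and $F(A)$ differs from $g_{R,a}$ on one of $z,v_1,\dots,v_u$.* Work in the ideal experiment. Put $\Phi_r=\mathbb E\|P_{r,r}\|^2\in[0,1]$ and

$$\mathrm{err}(a)=P_{r,r+1}(a)-\max_\sigma P_{r+1,r+1}(a,\sigma).$$

Since $\sum_\sigma P_{r+1,r+1}(a,\sigma)^2\le P_{r,r+1}(a)\max_\sigma P_{r+1,r+1}(a,\sigma)$, we have

$$\sum_aP_{r,r+1}(a)\,\mathrm{err}(a)\le\|P_{r,r+1}\|^2-\|P_{r+1,r+1}\|^2.$$

By (3), the right side has expectation at most $\Phi_r-\Phi_{r+1}+\zeta^2$. Since $\|\mathrm{err}\|\le1$, replacing $P_{r,r+1}$ by $P_{r,r}$ on the left changes its expectation by at most $\zeta$. Averaging over $r$ telescopes and gives

$$\theta\,\mathbb E\sum_{a\text{ heavy}}\mathrm{err}(a)\le1/r_0+2\zeta.$$

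This expectation is the probability of a heavy string together with a disagreement at $\omega_{r+1}$. By symmetry and a union bound, the real probability of (ii) is at most $2^{u+1}(u+1)(1/r_0+2\zeta)/\theta$.

*(iii) For some heavy $a$, the assignment $g_{R,a}$ fails more than half of all tests but agrees with $\alpha$ on $v_1,\dots,v_u$.* A test of the view that $g_{R,a}$ fails has a variable on which $g_{R,a}$ and $\alpha$ differ. This variable is selected with probability at least $1/c$. The tests are independent of $R$, so (iii) has probability at most $(1-1/(2c))^u/\theta$.

*(iv) Some listed map $y_{R,a}$ has $\bar y_{R,a}(z)\ne g_{R,a}(z)$.* Since $z$ is uniform and independent of $R$, this has probability at most $\theta^2/\theta=\theta$.

Choose $u$, then $r_0$, then $T$, then $W$ sufficiently large. The four bounds become $2\theta$, $\theta$, $\theta$ and $\theta$. ∎

### 2) Comparing boxes

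A *question* consists of a uniform point $x$, a uniform $p\in[w']$, independent uniform boxes $b_1,\dots,b_B\ni x$, and an independent view around $(x,p)$ in each $b_l$. A *reply* assigns values to all variables of these views, passes their tests, and gives the $B$ copies of $(x,p)$ one common value. A *probe* is a pair $(b_l,A)$, where $l$ is uniform and $A$ is a sample of the $l$-th view.

We identify a question with the random choices that generate it. Repeat tests so that all lists have the same length, and add unused draws so that the number of draws does not depend on $r$. Then all questions are equally likely. There are $Z^{O_\epsilon(1)}$ questions per point, each with $O_\epsilon(1)$ replies.

**Lemma 2.** Suppose the box game has value less than $\eta$. Give each question at most one reply and each probe an assignment. Then the reply to a random question agrees with the assignment to its random probe with probability at most $\xi$.

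*Proof.* Suppose otherwise, and apply Lemma 1 in each box. Say that index $l$ *explains* a reply if its common value at $(x,p)$ equals $\bar y(x,p)$ for some $y\in\mathcal L_{b_l}(R_l)$.

Given $b_l$, the variable $(x,p)$ is a uniform input variable of that box. Hence the fraction $Y$ of explaining indices, taken as zero when there is no reply, satisfies $\mathbb EY\ge\xi-5\theta=\xi/2$. Since $\mathbb EY^2\ge\xi^2/4$, some fixed indices $l\ne l'$ both explain the reply with probability at least $\xi^2/4-1/B\ge\xi^2/8$.

The position $p$ is independent of $x$ and the two lists. The probability that two listed maps differ at $x$ but have the same code symbol at $(x,p)$ is therefore at most $\eta/\theta^2=\xi^2/16$. So, with probability at least $\xi^2/16$, the two lists contain maps that agree at $x$.

Now let each box draw $R$ and take a uniform member of its list, if there is one. Independently, let each point draw a box through it, a tuple $R$ and a uniform listed map, and take its label from that map. Given $x$, the pairs $(b_l,R_l)$ and $(b_{l'},R_{l'})$ are independent and identically distributed. This strategy thus has expected success at least $\theta^2\xi^2/16=\eta$, a contradiction. ∎

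### 3) The coverage instance

There is a set $(\mathsf q,\alpha)$ for each question $\mathsf q$ and reply $\alpha$, located at the point of $\mathsf q$. The budget $M$ is the number of questions.

To generate an element, draw a probe $\mathsf p$. Draw questions $\mathsf q_1,\dots,\mathsf q_\kappa$ independently from their conditional distribution given $\mathsf p$. Finally, draw a uniform function $\psi$ from the assignments of $\mathsf p$ to $[\kappa]$. Each outcome is an element, weighted by its probability and attached to the box of $\mathsf p$. The set $(\mathsf q,\alpha)$ contains this element if $\mathsf q=\mathsf q_j$ and $\psi(\alpha|_{\mathsf p})=j$ for some $j$.

The point of every $\mathsf q_j$ lies in the box of $\mathsf p$. The instance is therefore $(f,Z)$-local for some $f$ depending only on $\epsilon$, and it can be built in time $\mathrm{poly}(q^dZ)$.

If the box game has value 1, extend each encoded box map to an assignment passing all tests, and choose the induced reply to every question. For any element, the $\kappa$ replies have the same restriction $\sigma$ to $\mathsf p$. The reply to $\mathsf q_{\psi(\sigma)}$ covers the element.

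Suppose instead that the value is less than $\eta$. Choose at most $M$ sets, of which $n(\mathsf q)$ belong to question $\mathsf q$. Then $\mathbb En(\mathsf q_j)\le1$, so some $n(\mathsf q_j)$ exceeds $\ell_0$ with probability at most $\kappa/\ell_0\le\epsilon/3$.

For $j\ne j'$, consider the event that $\mathsf q_j$ and $\mathsf q_{j'}$ each have at most $\ell_0$ chosen replies, and that one reply from each has the same restriction to $\mathsf p$. Its probability is at most $\ell_0^2\xi$. Otherwise we would contradict Lemma 2 by giving each question a random chosen reply, and each probe the restriction of a random chosen reply to an independently drawn conditional question. Over all pairs, these events have probability at most $\epsilon/3$.

Outside these events, the $\kappa$ sets of restrictions are disjoint. Over the choice of $\psi$, the element is then covered with probability at most $1-(1-1/\kappa)^{\sum_jn(\mathsf q_j)}$. By concavity, the expectation of this expression is at most

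$$1-(1-1/\kappa)^\kappa\le1-1/e+\epsilon/3.$$

The covered weight is thus at most $1-1/e+\epsilon$. ∎

## Appendix C: Proof of Proposition 4

*Position blocks.* These are indexed by $[d]\times[h]$. Represent the members of $G$ by distinct $(h/2)$-subsets of $[h]$. Coordinate by coordinate, this represents each point $x$ by a distinct set $P(x)$ of $dh/2$ position blocks. For a box $b$, let $P(b)$ be the $(d-t)h/2$ blocks representing its fixed coordinates. Then $P(b)\subseteq P(x)$ for all $x\in b$.

*Tag blocks.* Call two sets *close* if their locations satisfy $|P(x)\triangle P(x')|\le2fth$. Put

$$\ell=\lceil H(2f\delta)\,dh+f\log Z\rceil,\qquad y=16^{f^2}.$$

By the entropy bound on Hamming balls, at most $2^\ell$ sets are close to a given set, including itself.

Greedily assign each set $S$ a word $c(S)\in[y]^\ell$ so that the words of distinct close sets agree in fewer than $\ell/(2f^2)$ positions. Each earlier close set excludes at most

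$$2^\ell\,y^{\ell-\ell/(2f^2)}=2^{-\ell}y^\ell$$

words, so a word is always available. Exhaustive search finds it in polynomial time, since $y^\ell=\mathrm{poly}(q^dZ)$. The tag blocks are indexed by $[\ell]\times[y]$, and we write $T(S)=\{(j,c(S)_j):j\in[\ell]\}$.

*The library.* An element $i$ attached to a box $b$ becomes the model

$$\mathcal J_i=P(b)\ \cup\ \Big(\text{all tag blocks outside }\bigcup_{S\ni i}T(S)\Big).$$

Its request probability is the weight of the element. Position blocks have size $\ell$, and tag blocks have size $th$. All $M$ servers can serve the single user and have capacity

$$Q=\ell\cdot dh/2+th\,(\ell y-\ell).$$

There are $dh+\ell y$ blocks, which gives (1). It remains to show that a nonempty group of models fits exactly when some set contains all the corresponding elements.

If $S$ is located at $x$, then $P(x)$ together with the tags outside $T(S)$ has size $Q$. It contains the model of every element of $S$.

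Conversely, suppose a nonempty group $\mathcal E$ fits. Let $N$ be the set of position blocks it uses, and let $o$ be the number of tags it does not use. The capacity constraint reads

$$\ell\,(|N|-dh/2)\le th\,(o-\ell).\tag{4}$$

Since $|N|\ge(d-t)h/2$, inequality (4) gives $o\ge\ell/2$. Since one model omits at most $f\ell$ tags, it also gives $|N|\le dh/2+(f-1)th$.

Let a set located at $x$ contain an element of $\mathcal E$ attached to $b$. Both $N$ and $P(x)$ contain $P(b)$, so

$$|N\triangle P(x)|\le|N\setminus P(b)|+|P(x)\setminus P(b)|\le(f-\tfrac12)th+\tfrac12th=fth.$$

Hence all sets that meet $\mathcal E$ are pairwise close.

Suppose no set contains $\mathcal E$. Fix $i_0\in\mathcal E$, and for each $S\ni i_0$ choose $i_S\in\mathcal E\setminus S$. Every unused tag lies in $T(S)\cap T(S')$ for some $S\ni i_0$ and $S'\ni i_S$. There are at most $f^2$ such pairs, and each consists of distinct close sets. Therefore $o<\ell/2$, a contradiction. ∎

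## Appendix D: Proof of Theorem 1

Assume $\gamma<1$. Take $\eta$ and $f$ from Proposition 3. Then choose a small $\delta\le1/(4f)$ with $1/\delta$ an integer, and take $\nu$ from Proposition 2. Apply Fact 1 and Propositions 2–4 to a formula of size $n$. In polynomial time, we obtain an instance with $U^*=1$ if the formula is satisfiable, and $U^*\le1-1/e+\epsilon$ otherwise.

We have

$$dh\le d\log q+O(\log\log n)\le\left(\frac1{1-\delta}+o(1)\right)\log n.$$

Put $C=16^{f^2}fc_0$, which does not depend on $\delta$. By (1),

$$s\le\left(\frac{1+16^{f^2}H(2f\delta)}{1-\delta}+C\delta+o(1)\right)\log n+C\log\Delta.$$

For sufficiently small $\delta$ and all large $n$, the coefficient of $\log n$ is at most $1+\gamma/2$.

If $\Delta>n^{\gamma/(2C)}$, the smaller side of the label cover graph has $|E|/\Delta\le n^{1-\gamma/(2C)+o(1)}$ vertices. Enumerating its labelings decides whether the value is 1, and hence decides the formula, in time $2^{n^{1-\gamma/(2C)+o(1)}}$.

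Otherwise $s\le(1+\gamma)\log n$, and the assumed algorithm decides the formula in time $2^{n^{1-\gamma^2}}n^{O(1)}$. Together, the two cases contradict SH. ∎

## Appendix E: Proof of Theorem 2

Discard models that do not fit alone, and assume $U^*>0$. Let $a_i$ be the total size of the specific blocks of model $i$. For $N\subseteq\mathcal J^{\rm sh}$, let $Q_N$ be $Q$ minus the size of $N$. We obtain the ratio $1-3\epsilon$, which suffices after rescaling $\epsilon$.

### 1) Many servers

The configuration LP has a variable $y_B\ge0$ for each fitting group $B$:

$$\max\ \sum_By_B\sum_{i\in B}u_i\qquad\text{s.t.}\qquad\sum_By_B\le M,\qquad\sum_{B\ni i}y_B\le1\ \ \forall i.$$

By [2], an approximation scheme for the single-server problem yields a $(1-\epsilon)$-optimal LP solution with polynomially many calls. Each call takes time $2^s\,\mathrm{poly}(L,1/\epsilon)$.

Let $y_N$ be the total weight of the groups whose shared blocks are exactly $N$, and let $x_{iN}$ be the weight of those that contain $i$. We apply the slot rounding of [25]. For each $N$, sort the models by nonincreasing $a_i$ and pour their masses $x_{iN}$ into consecutive slots of unit capacity. This defines a fractional matching between models and slots. Take an integral matching on its support with at least the same profit.

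Consider packing the models matched to slots of $N$ into bins of capacity $Q_N$. Transform each group counted in $y_N$ as follows. Every member chooses one of its slots of $N$, with probability proportional to its mass there. It is replaced by the model matched to the next slot, or deleted if there is none.

No size increases. Every model matched to a slot after the first appears with total expected weight 1, because the preceding slot is full. Give the model in the first slot its own bin. The fractional bin packing LP, whose patterns may repeat an item, then has value at most $y_N+1$.

If that LP has value $z$, the algorithm of [26] finds a packing with $z+O(\log^2(z+2))$ bins in polynomial time. We therefore use at most $(1+\epsilon)y_N+C_\epsilon$ bins for $N$, for a suitable constant $C_\epsilon$. When $M\ge C_\epsilon2^s/\epsilon$, the total is at most $(1+2\epsilon)M$. Each bin fits on any server, so the best $M$ bins have profit at least

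$$\frac{1-\epsilon}{1+2\epsilon}\,U^*\ge(1-3\epsilon)U^*.$$

### 2) Few servers

Suppose $M<C_\epsilon2^s/\epsilon$. Proposition 1 gives a value $V$ with $U^*/2\le V\le U^*$. Call model $i$ *heavy* if $u_i>\epsilon V/M$, and *light* otherwise. Any placement contains at most $2M/\epsilon$ distinct heavy models.

Classify the heavy models by their shared blocks and by $\lfloor\log_{1+\epsilon}u_i\rfloor$. There are $2^s\cdot O(\epsilon^{-1}\log(2M/\epsilon))$ classes. In each class, keep the $\lceil2M/\epsilon\rceil$ models with the smallest $a_i$, or all of them if there are fewer.

Take an optimal placement without duplicates. Every discarded model in it can be exchanged for an unused kept model of its class. This preserves feasibility and loses a factor of at most $1+\epsilon$.

Enumerate a combination $N_m$ for each server and a list of at most $2M/\epsilon$ pairs of a kept model and a server. The number of choices is $2^{O_\epsilon((s+1)2^s)}$. For each feasible choice, solve the LP that assigns light models fractionally to servers holding their shared blocks. It has one residual capacity constraint per server and one assignment constraint per model.

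At a basic optimum, the number of positive variables is at most the number of tight capacity and assignment constraints. A model assigned entirely to one server contributes one positive variable and one tight constraint. Any other model with positive mass contributes more positive variables than tight constraints. Hence there are at most $M$ models of the latter kind, and dropping them loses at most $\epsilon V$. The best choice has profit at least

$$\frac{U^*}{1+\epsilon}-\epsilon V\ge(1-2\epsilon)U^*.$$

Both cases meet the stated running time. ∎
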